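# Censored Interpolation in Knowledge Distillation from an Overconfident Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barely regularized teacher that separates its training set produces almost binary outputs, so one may expect distillation to reduce to training on the labels. We show that this can fail for logistic regression, when the student uses a subset of the teacher's features and can itself separate the data. Let the ridge penalties $\tilde\lambda$ of the teacher and $\lambda\propto\tilde\lambda^\theta$ of the student vanish. For $\theta>1$ and generic data, a student with enough capacity converges, after rescaling, to the minimum-norm classifier that copies the teacher's margins below $\theta$ and keeps the others at least $\theta$. For a mixture of two isotropic Gaussians, with the penalties sent to zero before the high-dimensional limit, we compute the required capacity and the test error. The capacity threshold moves with $\theta$ and lies between the separability and interpolation thresholds. For every finite $\theta\ge1$, the distilled student has a strictly worse ROC curve than the same student trained on the labels. With balanced clusters its test error is strictly larger.

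## I. Introduction

Knowledge distillation (KD) [1] trains a small student on the outputs of a large teacher. Large models often fit their training set with high confidence, and their outputs then nearly coincide with the labels. It is not obvious that anything is left to distill.

Saglietti and Zdeborová [2] meet this situation in a solvable model, where a logistic teacher trains a sparsified logistic student on a Gaussian mixture. They find two double-descent peaks. A regularized teacher produces one at the student's interpolation threshold, and an unregularized teacher produces one at its separability threshold. They explain the second peak by arguing that saturated outputs reduce the student's problem to ordinary logistic regression. We ask whether this reduction holds, and what lies between the two peaks.

Known results make the reduction plausible. With binary labels, a vanishing ridge penalty selects the max-margin classifier [3]. When the teacher's maximum-likelihood estimator exists, a nested student has the same minimizer with or without distillation [4]. The implicit bias of *fixed* soft targets has been studied for linear distillation [5] and label smoothing [6]. Closest to our first theorem is [7], where fixed sparse soft labels lead to a support vector machine with equality constraints. Multi-stage distillation on Gaussian mixtures has been analyzed with replicas [8]. Our targets instead become binary while the penalty vanishes, and the relative speed of the two limits decides which equalities appear.

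To define the problem, take $M$ inputs $x^\mu\in\mathbb R^N$ with labels $s_\mu=\pm1$, and let $A$ be the matrix with rows $s_\mu x^\mu$. A classifier $z=(w,b)$ has margins $h(z)=Aw+bs$. Write $\ell(u)=\log(1+e^{-u})$, and let $\sigma$ be the sigmoid. The teacher minimizes $\sum_\mu\ell(h_\mu)+\tilde\lambda|w|^2/2$ and obtains margins $\tilde h_\mu$. The student uses only the first $d<N$ weights. It mixes the cross-entropies to the labels and to the teacher, with weights $1-\chi$ and $\chi\in(0,1]$. In terms of margins its loss is

$$\sum_\mu\big[\ell(h_\mu)+\varepsilon_\mu h_\mu\big]+\frac\lambda2|w|^2,\qquad \varepsilon_\mu=\chi\,\sigma(-\tilde h_\mu).\tag{1}$$

We take $\tilde\lambda\to0$ with $\lambda=C\tilde\lambda^\theta$, where $C>0$ and $\theta\in(0,\infty]$. The value $\theta=\infty$ means $\lambda=0$. The choice $\lambda=\tilde\lambda$ made in [2] corresponds to $\theta=1$.

### A. Main contributions

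- On a generic dataset that the student can separate, we identify the constraints that the vanishing terms $\varepsilon_\mu$ impose on the limiting student.
- For the Gaussian mixture, with $\tilde\lambda\to0$ taken before $N\to\infty$, we find the sharp student size at which these constraints can be met. Above the separability threshold we compute the test error for every finite $\theta\ge1$.
- In the same limit, we prove that for every such $\theta$ the student is less aligned with the signal than under hard labels. This holds for all noise levels and class proportions.
- We show that the new threshold is a singular point of the learning curve, whose position depends continuously on $\theta$.

Section II treats a fixed dataset. Sections III and IV introduce the Gaussian model and its scalar description. Sections V and VI state the high-dimensional results. Proofs are in the appendices.

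## II. The limit of vanishing regularization

Assume that both labels occur and that the student can separate the data. Put $L=\log(1/\tilde\lambda)$. The teacher's parameters, divided by $L$, converge to the minimizer $(\tilde w,\tilde b_N)$ of $|w|$ subject to $h\ge1$. Its margins $a_\mu\ge1$ and multipliers $\nu_\mu\ge0$ satisfy

$$\tilde w=A^\top\nu,\qquad s\cdot\nu=0,\qquad \nu_\mu(a_\mu-1)=0.\tag{2}$$

For $\tau>0$, define the polyhedron of *censored interpolators*

$$P_\tau=\{\text{students } z:\ \min(h_\mu(z),\tau)=\min(a_\mu,\tau)\text{ for all }\mu\}.\tag{3}$$

For $\tau\le1$ this only requires $h\ge\tau$. For $\tau>1$ the student must also reproduce the teacher's margins on its hardest examples. The sets decrease with $\tau$, and we put $\hat\theta=\sup\{\tau:P_\tau\ne\emptyset\}\ge1$.

We call the data *generic* if, whenever $P_\tau\neq\emptyset$, the linear forms $h_\mu$ with $a_\mu<\tau$ are independent on the student's parameter space. Let $z_L$ be any minimizer of (1), divided by $L$.

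**Theorem 1.** *Assume the data are generic, and let $\tilde\lambda\to0$.*

*(a) For every $\tau<\min(\theta,\hat\theta)$, the distance from $z_L$ to $P_\tau$ tends to zero.*

*(b) If $\theta<\hat\theta$ and $\theta$ is none of the $a_\mu$, then $z_L$ converges to the point of $P_\theta$ with the smallest $|w|$.*

*(c) Let $\theta\ge1$ and $k=\lim\lambda/\tilde\lambda$. If the solution set of*

$$\min_{z\in P_1}\ \frac k2|w|^2+\chi\,\tilde w\cdot w\tag{4}$$

*is bounded, which is automatic for $k>0$, then the distance from $z_L$ to this set tends to zero.*

For $\theta<1$, part (b) gives the max-margin direction, so the reduction to hard labels holds. For $\theta\ge1$ the teacher remains in the limiting problem. On $P_1$, Eq. (2) gives

$$\tilde w\cdot w-|\tilde w|^2=\sum_\mu\nu_\mu|h_\mu-a_\mu|.$$

Thus (4) penalizes disagreement on the teacher's support vectors.

## III. Gaussian Mixture Model

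Labels are independent, with $\mathbb P(s_\mu=1)=\rho\in(0,1)$. Given the labels and $v$, the inputs are independent with $x^\mu\sim\mathcal N(s_\mu v,I_N)$. The signal $v$ is uniform on the sphere of radius $\Delta^{-1/2}$. This is the model of [2] with the signal norm fixed at its typical value and the inputs rescaled. The rescaling only changes the constant $C$.

We let $M/N\to\alpha>0$ and $d/N\to\eta$. A classifier with $m=w\cdot v$ and $q=|w|^2$ has test error

$$\epsilon_g=\rho\,\bar\Phi\Big(\frac{m+b}{\sqrt q}\Big)+(1-\rho)\,\bar\Phi\Big(\frac{m-b}{\sqrt q}\Big),\tag{5}$$

where $\bar\Phi$ is the Gaussian tail. Its ROC curve depends only on the *alignment* $\kappa=m/\sqrt q$, and improves strictly with $\kappa$.

### A. The max-margin teacher

Let $S$ be a random label and $\tilde Z,Z$ standard Gaussians, all independent. Define

$$\mathcal E_0(m,b,q)=\Delta m^2+\alpha\,\mathbb E\big(1-m-bS-\sqrt q\,Z\big)_+^2,\qquad \eta_S=\inf_{m,b,\,q>0}\frac{\mathcal E_0}{q}.\tag{6}$$

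We use the following known result ([9, Theorems 1.1 and 4.1], in our variables; see also [10]). If $\eta_S<1$, the data are separable with high probability. Moreover, $(\tilde w\cdot v,\tilde b_N,|\tilde w|^2)$ converges in probability to the unique minimizer $(\tilde m,\tilde b,\tilde q)$ of $q$ subject to $\mathcal E_0\le q$.

Put

$$\tilde H=\tilde m+\tilde bS+\sqrt{\tilde q}\,\tilde Z,\qquad \tilde Y=\max(1,\tilde H),\qquad V=(1-\tilde H)_+,\qquad F(\theta)=\mathbb P(\tilde H<\theta).$$

The optimality conditions are

$$\alpha\,\mathbb EV=\Delta\tilde m,\qquad \mathbb E[VS]=0,\qquad \Delta\tilde m^2+\alpha\,\mathbb EV^2=\tilde q.\tag{7}$$

### B. The hard-label student

From now on we assume $\eta_S<\eta<1$. The baseline is the max-margin student, obtained with $\chi=0$ and $\lambda\to0$. Its limiting parameters $(m_0,b_0,q_0)$ minimize $q$ subject to $\mathcal E_0\le\eta q$, as we recover in Appendix C. We write $\kappa_0=m_0/\sqrt{q_0}$.

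## IV. Scalar description of the distilled student

Decompose a student as $w=\omega\tilde w+\delta$ with $\delta\perp\tilde w$. Its order parameters are

$$p_N(z)=(\omega,t,\beta,r),\qquad t=v\cdot\delta,\quad\beta=b-\omega\tilde b_N,\quad r=|\delta|.$$

For $p=(\omega,t,\beta,r)$ with $r\ge0$, set

$$D=t+\beta S+rZ,\quad H=\omega\tilde H+D,\quad m=\omega\tilde m+t,\quad b=\omega\tilde b+\beta,\quad q=\omega^2\tilde q+r^2.$$

The pair $(\tilde H,H)$ describes the teacher's and the student's margins on a test point.

Let $\Omega$ be the set of $p$ for which some square-integrable $Y\ge1$ satisfies

$$\mathbb E[VY]=\omega\,\mathbb EV,\qquad \Delta m^2+\alpha\,\mathbb E(Y-H)^2\le\eta q.\tag{8}$$

The variable $Y$ represents the student's training margin.

For $\theta\ge1$, let $\Omega_\theta\subset\Omega$ be defined by also requiring $Y=\tilde Y$ on $\{\tilde H<\theta\}$ and $Y\ge\theta$ elsewhere. This forces $\omega=1$. The set $\Omega$ will describe $P_1$, and $\Omega_\theta$ will describe $P_\theta$ for $\theta>1$. The set $\Omega_1=\Omega\cap\{\omega=1\}$ describes the limit $\theta\downarrow1$.

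Under the constraints defining $\Omega_\theta$, the smallest left-hand side of the inequality in (8) is

$$\mathcal E_\theta=\tilde q+\Delta t^2+\alpha\,\mathbb E\big[D^2;\,\tilde H<\theta\big]+\alpha\,\mathbb E\big[(\theta-\tilde H-D)_+^2;\,\tilde H\ge\theta\big],$$

by identity (B1) below. This leads to the critical student size

$$\eta_c(\theta)=\inf_{t,\beta,\,r\ge0}\ \frac{\mathcal E_\theta(t,\beta,r)}{\tilde q+r^2},\qquad \eta_1=\eta_c(1).\tag{9}$$

Equation (9) is a capacity in the sense of Gardner [11]. Mixed equalities and inequalities also occur in the capacity of threshold-linear units [12]. Here the targets come from a first optimization on the same data.

**Proposition 2.** *The infimum in (9) is attained, and $\eta_S<\eta_1<\min(\alpha,1)$. We have $\eta_c(\theta)<1$ exactly when $\alpha F(\theta)<1$. The function $\eta_c$ is continuous, is strictly increasing while it is below $1$, and tends to $\min(\alpha,1)$ as $\theta\to\infty$.*

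For $\eta_1<\eta<\min(\alpha,1)$, let $\theta_*$ be the unique solution of $\eta_c(\theta_*)=\eta$. For $\eta\ge\alpha$, put $\theta_*=\infty$.

## V. Main Results

### A. Inheriting the margins

**Theorem 3.** *Let $\eta_S<\eta<1$. For $1<\tau<\infty$, with high probability $P_\tau$ is nonempty if $\eta>\eta_c(\tau)$ and empty if $\eta<\eta_c(\tau)$.*

*In each of the following cases, the stated rule defines a unique point $p^\star$.*

*(i) If $\theta=1$, or if $\theta>1$ and $\eta\le\eta_1$, then $p^\star$ minimizes $\frac k2q+\chi\tilde q\omega$ over $\Omega$.*

*(ii) If $\eta>\eta_1$ and $1<\theta<\theta_*$, then $p^\star$ minimizes $q$ over $\Omega_\theta$.*

*(iii) If $\eta_1<\eta<\alpha$ and $\theta_*\le\theta\le\infty$, then $p^\star$ is the only point of $\Omega_{\theta_*}$.*

*In each case, $\limsup_{\tilde\lambda\to0}|p_N(z_L)-p^\star|\to0$ in probability as $N\to\infty$. The limiting test error is (5) evaluated at $p^\star$.*

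The three cases cover every finite $\theta\ge1$. They also cover $\lambda=0$ when $\eta<\alpha$.

A student with $\eta<\eta_1$ cannot match all the teacher's support vectors while keeping its margins at least one. A larger student copies the teacher's margins in order, starting with the hardest examples. It stops at $\theta$, or at $\theta_*$ if its capacity runs out first. Beyond $\theta_*$, weakening its penalty no longer changes the order parameters. For $\theta>1$ the limit does not depend on $\chi$, so any positive weight on the teacher acts like pure distillation.

### B. The cost of this inheritance

**Theorem 4.** *In all three cases of Theorem 3,*

$$q>q_0\qquad\text{and}\qquad\kappa<\kappa_0 .$$

*If $\eta>\eta_1$, then $\kappa$ is strictly decreasing in $\theta$ on $(1,\theta_*)$.*

The distilled student therefore has a strictly worse ROC curve than the hard-label student, for every $\rho$. This includes the limit $\lambda=\tilde\lambda\to0$ discussed in [2].

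For $\rho=1/2$, symmetry and uniqueness give $b=0$, so $\epsilon_g=\bar\Phi(\kappa)$. The test error is then strictly larger than with hard labels, and it increases with $\theta$ on $(1,\theta_*)$. For $\rho\ne1/2$ we make no claim about the ordering of the errors at the learned biases.

## VI. Between the two peaks

Fix $\alpha$ and vary the student's size. The peaks of [2] then sit at $\eta=\eta_S$ and $\eta=\alpha$, and Proposition 2 places $\eta_c(\theta)$ strictly between them.

**Theorem 5.** *Fix $1<\theta<\infty$ with $\eta_c(\theta)<1$. The point $p^\star$ is continuous in $\eta$ at $\eta_c(\theta)$. The alignment is strictly increasing on $[\eta_c(\theta),1)$, and*

$$\frac{d\kappa}{d\eta}\to+\infty\qquad\text{as }\eta\downarrow\eta_c(\theta).$$

*If $\alpha<1$, then as $\theta\to\infty$ we have $\eta_c(\theta)\uparrow\alpha$, and the alignment at $\eta=\eta_c(\theta)$ tends to zero.*

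With balanced clusters, the error thus rises with a vertical tangent as the student shrinks to size $\eta_c(\theta)$, although its rescaled norm stays finite. For $\alpha<1$, increasing $\theta$ carries this singular point from $\eta_1$ to the interpolation threshold, and the error there tends to $1/2$. We do not prove that the singular point is a local maximum of the error.

## VII. Conclusions

In the model of [2], soft labels that converge to the true labels can change the student at leading order. If the student's penalty vanishes at least as fast as the teacher's, the student inherits information about the teacher's smallest margins, and this lowers its alignment with the signal.

The results concern minimizers, with $\tilde\lambda\to0$ taken before $N\to\infty$. They do not contradict the replica equations of [2] at fixed positive penalties. Exchanging the two limits remains open, as does the analogue in which training time replaces $1/\lambda$.

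## Appendix A: The limit on a fixed dataset

We prove Theorem 1, writing $\wedge$ for the minimum. The proofs of (a) and (b) also apply to a full-size classifier with $\varepsilon_\mu=0$, $a_\mu=\infty$ and $\theta=1$. That case gives the convergence of the teacher stated in Section II. Hence $\varepsilon_\mu=e^{-L(a_\mu+o(1))}$ for the student.

Let $K_\mu(u)$ be $\ell(u)+\varepsilon_\mu u$ minus its infimum, which is nonnegative. The function $K_\mu$ is convex and vanishes at $u_\mu=\log(1/\varepsilon_\mu-1)=L(a_\mu+o(1))$. The point $z_L$ minimizes

$$\mathcal K(z)=\sum_\mu K_\mu(Lh_\mu(z))+\frac{\lambda L^2}2|w|^2 .$$

Given $z\in P_\tau$, genericity provides $z'_L\to z$ with $Lh_\mu(z'_L)=u_\mu$ whenever $a_\mu<\tau$. Consequently

$$\mathcal K(z_L)\le\sum_{a_\mu\ge\tau}e^{-L(h_\mu(z)\wedge a_\mu-o(1))}+\frac{\lambda L^2}{2}\big(|w|^2+o(1)\big).\tag{A1}$$

**(a)** For $\tau<\theta\wedge\hat\theta$, Eq. (A1) bounds every $K_\mu(Lh_\mu(z_L))$ by $e^{-L(\tau-o(1))}$. Suppose that $|h_\mu(z_L)\wedge\tau-a_\mu\wedge\tau|\ge3c$ along a subsequence, for some small $c>0$. Recall that $K_\mu'(u)=\varepsilon_\mu-\sigma(-u)$. For large $L$ there are two possibilities.

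- If the student's margin is too small, then $-K_\mu'\ge e^{-L(\tau-c)}$ on $L\,[a_\mu\wedge\tau-3c,\ a_\mu\wedge\tau-2c]$.
- If it is too large, then $a_\mu\le\tau-3c$, and $K_\mu'\ge\varepsilon_\mu/2\ge e^{-L(\tau-c)}$ on $L\,[a_\mu+2c,\ a_\mu+3c]$.

In both cases the interval lies between $u_\mu$ and $Lh_\mu(z_L)$. So $K_\mu(Lh_\mu(z_L))\ge e^{-L(\tau-c)}$, a contradiction. The violations of the constraints of $P_\tau$ therefore vanish. The distance to a nonempty polyhedron is at most a constant times the largest violation [13], which proves (a).

**(b)** For $\theta<\theta'<\hat\theta$, points of $P_{\theta'}$ satisfy all inequalities of $P_\theta$ strictly. By convexity, points with this property are dense in $P_\theta$. For such a point $z$, the sum in (A1) with $\tau=\theta$ is $o(\lambda)$. Hence $\limsup|w_L|\le\min_{P_\theta}|w|$.

The bias stays bounded because both classes have positive margins. By (a), every limit point lies in $P_\theta$.

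The minimizing $w$ is unique by strict convexity. An equality constraint, if there is one, determines $b$. Otherwise, the midpoint of two optimal biases would leave all constraints slack, and $w$ could be shrunk.

**(c)** Let $\tilde w_L\to\tilde w$ be the teacher's weights divided by $L$. The teacher's stationarity conditions give $\sum_\mu\varepsilon_\mu h_\mu(z)=\chi\tilde\lambda L\,\tilde w_L\cdot w$. So $z_L$ minimizes

$$\frac1{\tilde\lambda L^2}\sum_\mu\ell(Lh_\mu(z))+\chi\,\tilde w_L\cdot w+\frac{\lambda}{2\tilde\lambda}|w|^2 .$$

The first term is nonnegative, and is at most $M/L^2$ on $P_1$. Problem (4) has a solution, since it is a convex quadratic program with nonnegative objective. By (a), $\liminf h_\mu(z_L)\ge1$. Hence every limit point of $z_L$ solves (4).

If $z_L$ were unbounded, a limit $(w_\infty,b_\infty)$ of $z_L/|z_L|$ would satisfy $h\ge0$, $\tilde w\cdot w_\infty\le0$ and $kw_\infty=0$. The solution set of (4) would then be unbounded in this direction. ∎

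## Appendix B: The scalar problem

### 1. Convexity

Suppose $\mathbb E[VY]=\omega\mathbb EV$, and put $W=Y-\omega\tilde Y-D$. Then $Y-H=W+\omega V$ and $\mathbb E[VW]=-t\,\mathbb EV$. By (7),

$$\Delta m^2+\alpha\mathbb E(Y-H)^2=\omega^2\tilde q+\Delta t^2+\alpha\mathbb EW^2.\tag{B1}$$

The inequality in (8) is therefore equivalent to

$$\big[(1-\eta)\omega^2\tilde q+\Delta t^2+\alpha\mathbb EW^2\big]^{1/2}\le\sqrt\eta\,r.\tag{B2}$$

It follows that $\Omega$ and $\Omega_\theta$ are convex. They are closed by weak compactness in $L^2$, and their points have $\omega\ge1$ and $r>0$. Bounded $q$ implies bounded $p$, since $\mathcal E_0(m,b,q)\le\eta q$ on $\Omega$. We call a point *strict* if (B2) can be satisfied strictly.

For $p\in\Omega_\theta$, the best $Y$ is $\tilde Y$ on $\{\tilde H<\theta\}$ and $\max(\theta,H)$ elsewhere. For $p\in\Omega$ with $\omega>1$, it is

$$Y=\max(1,H-\zeta V),\tag{B3}$$

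where the multiplier $\zeta$ is the unique number for which $\mathbb E[VY]=\omega\mathbb EV$.

**Lemma 6.** *(a) In $\Omega$ or $\Omega_\theta$, two distinct points with the same $\omega$ have a strict midpoint.*

*(b) If $\mathcal E_0(m,b,q)\le\eta q$, then $\Omega$ contains a point with these $(m,b,q)$, with $\omega>1$ and with $Y=\max(1,H)$.*

*Proof.* (a) Use the best $Y$ at both points. If the midpoint is not strict, both points are tight in (B2) and the triangle inequality is an equality. The two vectors $(\omega,t,W)$ are then proportional, hence equal. So $t$, $W$ and $r$ agree. On $\{\tilde H>\theta\}$, with $\theta=1$ in the case of $\Omega$, we have $W=(\theta-H)_+$. This determines $\beta$.

(b) Vary $\omega\in[0,\sqrt{q/\tilde q}]$ at fixed $(m,b,q)$, with $Y=\max(1,H)$. By (7),

$$\alpha\big(\mathbb E[VY]-\omega\mathbb EV\big)=\Delta\tilde mm+\alpha\mathbb E[V(Y-H)]-\omega\tilde q.\tag{B4}$$

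This is positive at $\omega=0$. At the other endpoint, Cauchy–Schwarz bounds it by $\sqrt{\eta q\tilde q}-\sqrt{q\tilde q}<0$. At an intermediate zero we have $r>0$, so $\mathbb E[VY]>\mathbb EV$ and $\omega>1$. ∎

Since $\eta>\eta_S$, part (b) gives a strict point with $\omega>1$. By convexity such points are dense in $\Omega$. Likewise, strict points are dense in $\Omega_\theta$ when $\eta>\eta_c(\theta)$.

### 2. Proof of Proposition 2

Uniformly in $\theta\ge1$, we have $\mathcal E_\theta\ge c(1+t^2+\beta^2+r^2)$. Along an unbounded minimizing sequence, therefore, $r\to\infty$ and a subsequence of $D/r$ converges to some $D_0$. The ratio in (9) then has the same limit as along the ray $D=rD_0$. Along this ray it equals that limit minus

$$\frac{2\alpha}{r}\,\mathbb E\big[(\tilde H-\theta)_+(-D_0)_+\big]+O(r^{-2}).$$

So the limit is not the infimum, and the infimum is attained.

For all parameters, $\mathcal E_\theta\ge\tilde q+\alpha F(\theta)r^2$. At $t=\beta=0$ we also have $\mathcal E_\theta\le\tilde q+\alpha r^2(1+F(\theta))/2$. Thus

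$$\min\{1,\alpha F(\theta)\}\le\eta_c(\theta)\le\min\{1,\alpha(1+F(\theta))/2\},$$

which gives $\eta_c<\alpha$ and the limit as $\theta\to\infty$.

At $t=\beta=0$, $\mathcal E_\theta=\tilde q+\alpha F(\theta)r^2+o(r^2)$ as $r\to0$. So $\eta_c<1$ exactly when $\alpha F(\theta)<1$, and minimizers then have $r>0$.

Gaussian integration by parts gives $\mathbb EV^2=(1-\tilde m)\mathbb EV+\tilde qF(1)$. With (7), this yields $\tilde q(1-\alpha F(1))=\alpha\mathbb EV>0$, so $\eta_1<1$. At the minimizer for $\theta=1$ we have $\mathcal E_1>\mathcal E_0(m,b,q)$, so $\eta_1>\eta_S$.

Finally, let $f_j$ be the density of $\tilde H$ on $\{S=j\}$, and let $D_j=t+j\beta+rZ$. Then

$$\partial_\theta\mathcal E_\theta=2\alpha\,\mathbb E\big[(\theta-H)_+;\tilde H\ge\theta\big]+\alpha\sum_{j=\pm1}f_j(\theta)\,\mathbb E(D_j)_+^2.\tag{B5}$$

This is positive for $r>0$, which gives strict monotonicity. It is at most a constant times $\mathcal E_\theta$, so $\log\eta_c$ is Lipschitz. ∎

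### 3. Existence and uniqueness of $p^\star$

At $\eta=\eta_c(\theta)<1$, the set $\Omega_\theta$ is nonempty and has no strict point. By Lemma 6(a) it is a single point. This settles case (iii).

In case (ii), and in case (i) with $k>0$, the objective is coercive on the feasible set and strictly convex in $(\omega,r)$. A minimizer is not strict, since otherwise $r$ could be lowered. Lemma 6(a) gives uniqueness.

Now let $k=0$. At $\eta=\eta_1$, the sublevel set $\Omega\cap\{\omega\le1\}$ is a single point. By convexity, all sublevel sets of $\omega$ are then compact, and they remain compact for smaller $\eta$. For $\eta<\eta_1$, minimizers have $\omega>1$. They are not strict, since otherwise $Y-1$ and $\omega-1$ could be shrunk by a common factor. Lemma 6(a) again gives uniqueness.

## Appendix C: The high-dimensional limit

We condition on the teacher and then apply Gordon's comparison to the student. This strategy is due to Celentano and Montanari [14]. The conditioning step is a Kac–Rice-type computation, as used for empirical risks in [15].

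### 1. Genericity

By Carathéodory's theorem, choose $\nu$ in (2) with linearly independent rows $(A_\mu,s_\mu)$ on its support $I$. For each fixed $I$, the resulting teacher is a function of those rows alone, and $\tilde w\ne0$. Almost surely, therefore, no other margin equals $1$ or a prescribed value $\theta$.

By rotational invariance, we may regard the student's subspace as uniformly random and independent of the data. Take $d+2$ examples that include both labels. The weights that reproduce their margins $a_\mu$, for some bias, form an affine space of dimension $N-d-1$ that avoids the origin. A uniformly random $d$-dimensional subspace misses this space almost surely.

The set $I$ contains both labels. Hence a nonempty $P_\tau$ has at most $d+1$ equality constraints. These are almost surely independent, so the data are almost surely generic.

### 2. Conditioning on the teacher

Let $T=(\tilde w,\tilde b_N,\nu,a)$, and let $\Pi_u$ be the projection orthogonal to $u$. Given $(v,s,T)$, let $\mathbb Q$ be the law of

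$$A=\frac{(a-\tilde b_Ns)\tilde w^\top}{|\tilde w|^2}+\Pi_\nu(\mathbf 1v^\top+\Gamma)\Pi_{\tilde w},\tag{C1}$$

where $\Gamma$ has independent standard Gaussian entries.

**Lemma 7.** *Almost surely on the event of separability, $\mathbb P(\,\cdot\mid v,s,T)\le N\sqrt{\mathbb Q(\cdot)}$.*

*Proof.* Fix $v$, $s$ and $I$, and use the coordinates $T=(\tilde w,\tilde b_N,\nu_I,a_{I^c})$. The optimality equations are

$$\Xi(A,T)=\big(A\tilde w+\tilde b_Ns-a,\ \ \tilde w-A^\top\nu,\ \ s\cdot\nu\big)=0.$$

Block elimination gives $|\det\partial_T\Xi|=|I|\det(O^\top A_IA_I^\top O)$, where the columns of $O$ are an orthonormal basis of $s_I^\perp$. This is almost surely nonzero.

Thus $A\mapsto T$ is locally smooth, with values in the manifold $\mathcal M=\{s\cdot\nu=0,\ |\tilde w|^2=\mathbf 1\cdot\nu\}$. Up to null sets, its fibres are the affine spaces $\{A:\Xi(A,T)=0\}$. The Gaussian density, restricted to a fibre and normalized, gives $\mathbb Q$.

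The derivative $\partial_A\Xi$ depends only on $T$. Its image is $\mathcal H=\{(x,y,0):\nu\cdot x+\tilde w\cdot y=0\}$. We also have the identity

$$\nu\cdot\Xi_1+\tilde w\cdot\Xi_2-\tilde b_N\Xi_3=|\tilde w|^2-\mathbf 1\cdot\nu .$$

Differentiating it at $\Xi=0$ shows that $\partial_T\Xi$ maps the tangent space of $\mathcal M$ onto $\mathcal H$. It also shows that the induced map between the two-dimensional quotients depends only on $T$.

Since $dT=-(\partial_T\Xi)^{-1}\partial_A\Xi\,dA$, the normal Jacobian of $A\mapsto T$ has the form $c(T)/|\det\partial_T\Xi|$. By the coarea formula, the conditional law of $A$ has a density with respect to $\mathbb Q$ proportional to $\det(O^\top A_IA_I^\top O)$.

Take $\nu_I/|\nu|$ as the first column of $O$. The first row of $O^\top A_I$ is then $\tilde w^\top/|\nu|$. Up to a factor depending on $T$, the determinant is the Gram determinant of the remaining rows, projected orthogonally to $\tilde w$.

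Under $\mathbb Q$ these rows form an $(|I|-2)\times(N-1)$ standard Gaussian matrix plus a mean of rank at most one. Rotate this mean into the first row and apply Gram–Schmidt. The determinant becomes a product of independent chi-square variables, one possibly noncentral, with distinct degrees of freedom $j\le N-1$.

Each factor $X$ satisfies $\mathbb EX^2\le(1+2/j)(\mathbb EX)^2$. The normalized density therefore has second moment at most $\prod_{j<N}(1+2/j)\le N^2$. Cauchy–Schwarz finishes the proof. ∎

In particular, events of exponentially small $\mathbb Q$-probability are negligible.

Write $\tilde m_N=v\cdot\tilde w$, $\tilde q_N=|\tilde w|^2$ and $\gamma_N=|\Pi_{\tilde w}v|$. By (7), $\tilde m>0$ and $\gamma_N^2\to\gamma^2=1/\Delta-\tilde m^2/\tilde q>0$.

**Lemma 8.** *Let $c_N=\gamma_N^2\tilde q_N(\mathbf 1\cdot\nu)/(\tilde m_N|\nu|^2)$ and $\tilde H_N=a-c_N\nu$. The empirical law of $(s,\tilde H_N)$ converges in probability to the law of $(S,\tilde H)$, in the Wasserstein distance $W_2$.*

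*Proof.* Under $\mathbb Q$, with $g$ a standard Gaussian vector,

$$Av=x+\gamma_N\Pi_\nu g,\qquad x=\frac{\tilde m_N}{\tilde q_N}(\tilde H_N-\tilde b_Ns)+\gamma_N^2\mathbf 1 .$$

Fix a frequency $u$ and a tolerance $\epsilon$. Two estimates hold outside an event of exponentially small $\mathbb Q$-probability.

- In each class, the empirical characteristic function of $Av$ at $u$ is within $\epsilon$ of that of $x$ times $e^{-\gamma_N^2u^2/2}$.
- The quantity $|Av|^2/M$ is within $\epsilon(1+|x|/\sqrt M)$ of $|x|^2/M+\gamma_N^2$.

By Lemma 7, both hold with high probability. Unconditionally, the entries of $Av$ are independent $\mathcal N(1/\Delta,1/\Delta)$ variables, independent of the labels. Dividing characteristic functions shows that in each class $x$ has limiting law $\mathcal N(1/\Delta,\tilde m^2/\tilde q)$. The second moment of $x$ converges too. Solving for $\tilde H_N$ gives the claim. ∎

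By (2), with high probability $a=\max(1,\tilde H_N)$ and $c_N\nu=(1-\tilde H_N)_+$. Using (7), we obtain

$$\frac{(\mathbf 1\cdot\nu)^2}{N|\nu|^2}\to\frac{\alpha(\mathbb EV)^2}{\mathbb EV^2}=\gamma^{-2}-\Delta.\tag{C2}$$

### 3. The student's feasible set

**Lemma 9.** *Let $(P,\mathcal T)$ be $(P_1,\Omega)$, or $(P_\theta,\Omega_\theta)$ with $1<\theta<\infty$.*

*(a) If $\mathcal B$ is compact and disjoint from $\mathcal T$, then with high probability no $z\in P$ has $p_N(z)\in\mathcal B$.*

*(b) Let $(\omega,t,\beta,r)$ be a strict point of $\mathcal T$, with $\omega>1$ if $\mathcal T=\Omega$. With high probability, some $z\in P$ has these values of $(\omega,t,\beta)$ and $|\delta|\le r$.*

*Proof.* By rotational invariance, the projection onto the student's coordinates, compressed to $\mathrm{span}(v,\tilde w)$, converges to $\eta I_2$. By a subsequence argument, we may fix a sequence of $(v,s,T)$ along which this limit and the limits above hold. It then suffices to show that failure has exponentially small $\mathbb Q$-probability.

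Let $\mathcal U$ be the space of student weights orthogonal to $v$ and $\tilde w$. It has dimension $d-2$. Write $\delta=\delta_0+u$ with $u\in\mathcal U$ and $\delta_0\perp\mathcal U$. The vector $\delta_0$ is linear in $(\omega,t)$, so it lies in a fixed plane. Locally uniformly in $p$,

$$\eta|u|^2=\eta r^2-(1-\eta)\omega^2\tilde q-t^2/\gamma^2+o(1).\tag{C3}$$

By (C1), the student's margins equal a vector $Y$ exactly when $\nu\cdot Y=\omega\,\nu\cdot\mathbf 1$ and

$$\Pi_\nu\Gamma\delta+x=0,\qquad x=\Pi_\nu(\omega a+t\mathbf 1+\beta s-Y).$$

For a compact set $\mathcal Z$ of pairs $(\delta,x)$, let $\mathsf P$ be the event that this equation has a solution in $\mathcal Z$. Let $\mathsf A$ be the event that some pair in $\mathcal Z$ satisfies

$$\big|\,|\delta|\,\Pi_\nu g+x\,\big|\le g'\cdot\delta,\tag{C4}$$

where $g\in\mathbb R^M$ and $g'\in\mathbb R^N$ are independent standard Gaussian vectors. Apply the Gaussian min-max theorem [16, Theorem 3] to $\min_{\mathcal Z}\max_{y\perp\nu,\,|y|\le1}y\cdot(\Gamma\delta+x)$. It gives

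$$\mathbb Q(\mathsf P)\le2\,\mathbb P(\mathsf A),\qquad\text{and, if $\mathcal Z$ is convex,}\qquad\mathbb Q(\mathsf P^c)\le2\,\mathbb P(\mathsf A^c).$$

The extra variable $x$ is handled by appending a vanishing multiple of it to $\delta$. The first bound extends to closed $\mathcal Z$ by exhaustion.

Let $\mathcal G_\epsilon$ be the event that the following conditions hold:

- the empirical law of $(s,\tilde H_N,g)$ is within $\epsilon$ of the law of $(S,\tilde H,Z)$ in $W_2$;
- the projection of $g$ on $\nu$, and that of $g'$ on the plane of the $\delta_0$, have norm at most $\epsilon\sqrt N$;
- the projection of $g'$ on $\mathcal U$ has norm within $\epsilon\sqrt N$ of $\sqrt{\eta N}$.

By Gaussian concentration, $\mathcal G_\epsilon$ fails with exponentially small probability.

(a) Let $\mathcal Z$ range over students with parameters in $\mathcal B$, and over margin vectors $Y$ allowed by $P$ with $\nu\cdot Y=\omega\,\nu\cdot\mathbf 1$. We claim that $\mathsf A$ fails on $\mathcal G_\epsilon$ for small $\epsilon$ and large $N$.

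Otherwise, there is a sequence of solutions of (C4) with $N\to\infty$, $\epsilon\to0$ and parameters tending to some $p\in\mathcal B$. Squaring (C4) and using (C2) gives

$$\frac1N\big|Y-\omega a-t\mathbf 1-\beta s-rg\big|^2-t^2(\gamma^{-2}-\Delta)\le\eta|u|^2+o(1).\tag{C5}$$

Couple the empirical laws so that $(s,\tilde H_N,g)\to(S,\tilde H,Z)$ in $L^2$. The vectors $Y$ become random variables bounded in $L^2$. Any weak limit satisfies the margin constraints of $\mathcal T$, because $\tilde H$ has no atoms. It also satisfies $\mathbb E[VY]=\omega\mathbb EV$. By lower semicontinuity, (C3) and (C5) give (B2). So $p\in\mathcal T$, a contradiction.

(b) Fix $(\omega,t,\beta)$. Let $\mathcal Z$ range over $|\delta|\le r$ and over allowed $Y$ with $\nu\cdot Y=\omega\,\nu\cdot\mathbf 1$ and $|Y|\le R\sqrt M$, where $R$ is large. This set is compact and convex. Strictness and (C3) ensure that $|\delta_0|<r$ for large $N$.

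Choose $u$ along the projection of $g'$ on $\mathcal U$, with $|\delta|=r$. Evaluate the best $Y$ of Appendix B coordinatewise at $(s,\tilde H_N,g)$. For $P_\theta$, the linear constraint then holds exactly. For $P_1$, enforce it by rescaling $Y-\mathbf 1$. Since $\omega>1$, the required factor is close to one on $\mathcal G_\epsilon$.

As $N\to\infty$ and $\epsilon\to0$, the computation leading to (C5) turns (C4) into (B2), which holds strictly. So $\mathsf A$ holds on $\mathcal G_\epsilon$ for small $\epsilon$ and large $N$. ∎

### 4. Proof of Theorem 3

*Localization.* Let $J$ be one of the objectives in the theorem, or the zero function. Let $J_N$ be the same function with $\tilde q_N$ in place of $\tilde q$. It is convex as a function of $z$.

Suppose that $\mathcal T\cap\{J\le c\}$ is compact and contains a point as in Lemma 9(b) with $J<c$. Let $\mathcal O$ be a bounded open neighbourhood of this set. Choose a closed ball, centred at the origin, with $\overline{\mathcal O}$ in its interior.

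By Lemma 9(b), with high probability the convex set $P\cap\{J_N\le c\}$ has a point with parameters in the ball. Apply Lemma 9(a) to the part of the ball outside $\mathcal O$ where $J\le c+\epsilon$, for small $\epsilon$. It shows that $P\cap\{J_N\le c\}$ has no point with parameters in the ball but outside $\mathcal O$. By connectedness, all its parameters lie in $\mathcal O$.

We also use the fact that nested closed convex sets in $\mathbb R^4$ whose intersection is one point are eventually compact and shrink to that point.

*The threshold.* If $\eta>\eta_c(\tau)$, Lemma 9(b) gives $P_\tau\ne\emptyset$.

If $\eta<\eta_c(\tau)$, choose $\tau'\in(1,\tau]$ with $\eta<\eta_c(\tau')<1$. For a student size slightly above $\eta_c(\tau')$, the set $\Omega_{\tau'}$ is compact and has strict points. Localization with $J=0$ confines the parameters of that larger student's $P_{\tau'}$ to a fixed compact set. Our student's $P_{\tau'}$ is a subset of that polyhedron, while our $\Omega_{\tau'}$ is empty. Lemma 9(a) then shows that $P_\tau\subset P_{\tau'}$ is empty with high probability.

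*Cases (i) and (ii).* Apply localization with $c\downarrow J(p^\star)$. The finite-$N$ minimizers form a bounded set, and their parameters converge to $p^\star$. In case (i), Theorem 1(c) finishes the proof. In case (ii), continuity of $\eta_c$ gives $\hat\theta>\theta$ with high probability, and Theorem 1(b) applies.

The same argument with $J=q$ on $\Omega$, together with Lemma 6(b), gives the hard-label formula of Section III B.

*Case (iii).* For $1<\tau<\theta_*$, we have $\hat\theta>\tau$ with high probability. So $z_L$ approaches $P_\tau$ by Theorem 1(a). As $\tau\uparrow\theta_*$, the sets $\Omega_\tau$ shrink to $\{p^\star\}$. Localization with $J=0$ finishes the proof. ∎

## Appendix D: On the alignment of the student

Let $Y$ be the best choice at $p^\star$, and put $\xi=Y-H$. For $j=\pm1$, write $\rho_j=\mathbb P(S=j)$, $m_j=m+jb$, $\kappa_j=m_j/\sqrt q$ and $\mathbb E_j[\,\cdot\,]=\mathbb E[\,\cdot\,;S=j]$.

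The point $p^\star$ is not strict. Hence (8) is tight, and $(m,b)$ minimizes its left-hand side at fixed $(\omega,r,Y)$. This gives

$$\alpha\,\mathbb E_j\xi=\frac{\Delta m}2,\qquad \eta q=\alpha\,\mathbb E[\xi Y]-\alpha\,\mathbb E[\xi(H-m-bS)].\tag{D1}$$

### 1. Case (i) and the limit $\theta\downarrow1$

Consider either case (i), or the minimizer of $q$ over $\Omega_1$ when $\eta>\eta_1$. We claim that $Y\le\max(1,H)$, with strict inequality on an event of positive probability in each class.

If $\omega=1$, this is clear because $Y=1$ on $\{V>0\}$. If $\omega>1$, we must show that $\zeta>0$ in (B3).

If $\zeta<0$, then (B4) is negative at $\omega$. It therefore vanishes at a smaller value of $\omega$. This gives a point of $\Omega$ with the same $q$ and a smaller objective, a contradiction.

If $\zeta=0$, let $\mathcal E$ be the smallest left-hand side of the inequality in (8), as a function of $(\omega,m,b,q)$. It is smooth near $p^\star$, by the implicit function theorem applied to $\zeta$. It satisfies $\mathcal E\ge\mathcal E_0$, with equality at $p^\star$, so the two gradients agree there. By (D1) and Gaussian integration by parts,

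$$\partial_\omega\mathcal E=0,\qquad\partial_q(\mathcal E-\eta q)=\alpha\,\mathbb P(H<1)-\eta=-\alpha\,\mathbb E\xi/q<0 .$$

We can thus lower $\omega$ by $\epsilon$ and remain in $\Omega$ by raising $q$ by $o(\epsilon)$. This lowers the objective, again a contradiction.

The claim implies $\mathcal E_0(m,b,q)<\eta q$, so $q>q_0$. Together with (D1), it also gives

$$\frac{\Delta\kappa}2<\alpha\rho_j\,\mathbb E\big(q_0^{-1/2}-\kappa_j-Z\big)_+\qquad(j=\pm1).$$

The hard-label student satisfies these relations with equality. If $\kappa\ge\kappa_0$, both $\kappa_j$ would therefore be smaller than their hard-label values. This is impossible, since $\kappa$ is their average. Hence $\kappa<\kappa_0$.

### 2. Differentiating in case (ii)

Now $\omega=1$. We have $\xi=V-D$ on $\{\tilde H<\theta\}$ and $\xi=(\theta-H)_+$ elsewhere. Let $F_j$ and $G_j$ be the first and second primitives of $f_j$ that vanish at $-\infty$. Put $t_j=t+j\beta$ and

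$$\psi_j(x)=\mathbb E(-x-D_j)_+,\qquad U_j=\int_0^\infty f_j(\theta+x)\psi_j(x)\,dx,\qquad U=U_++U_- .$$

Let $\mathcal A=\{\tilde H<\theta\}\cup\{H<\theta\}$, and define

$$\pi_j=\mathbb P(H<\theta<\tilde H,\ S=j),\qquad \phi_j=F_j(\theta)+\pi_j,\qquad \phi=\phi_++\phi_-=\mathbb P(\mathcal A).$$

Finally, let $n_j$ be the density of $H$ at $\theta$ on the event $\{\tilde H>\theta,\ S=j\}$.

The function $\mathcal E_\theta$ is smooth for $r>0$ and strongly convex in $(t,\beta)$. The heat equation gives $\partial_q\mathcal E_\theta=\alpha\phi$.

Minimize the left-hand side of (B2) over $(t,\beta,Y)$ and subtract $\sqrt\eta\,r$. The result is convex in $r$, positive at $0$ and negative somewhere. Its slope at its first zero is therefore negative, which means that $\eta-\alpha\phi>0$ at $p^\star$. By the implicit function theorem, $p^\star$ is smooth in $(\theta,\eta)$, up to and including $\theta=1$, and

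$$(\eta-\alpha\phi)\,dq=\partial_\theta\mathcal E_\theta\,d\theta-q\,d\eta.\tag{D2}$$

The partial derivatives of $\mathbb E_j\xi$ in $m_j$ and $q$ are $-\phi_j$ and $n_j/2$. Its partial derivative in $\theta$ is

$$B_j=\int_0^\infty f_j'(\theta+x)\psi_j(x)\,dx-t_jf_j(\theta)=\pi_j-f_j(\theta)\,\mathbb E(D_j)_+.\tag{D3}$$

Differentiate the first equation of (D1), divide by $\alpha\phi_j$, and sum over $j$. This gives

$$\sqrt q\,\Big(2+\sum_j\frac{\Delta}{2\alpha\phi_j}\Big)\,d\kappa=\sum_j\frac1{\phi_j}\Big(B_j\,d\theta-R_j\frac{dq}{2q}\Big),\tag{D4}$$

where $R_j=\mathbb E_j\xi+m_j\phi_j-qn_j$.

Given $S$, we have $\mathrm{Var}\,H=q$ and $\mathrm{Cov}(H,\tilde H)=\tilde q>0$. Gaussian integration by parts therefore gives $\mathbb E_j[H-m_j;\mathcal A^c]\ge qn_j$. Hence

$$R_j=\mathbb E_j[Y;\mathcal A]+\mathbb E_j[H-m_j;\mathcal A^c]-qn_j\ \ge\ F_j(\theta)+\theta\pi_j.\tag{D5}$$

At fixed $H$, the variable $\xi$ is nondecreasing in $\tilde H$. The same integration by parts gives $\mathbb E[\xi(H-m-bS)]\ge-q\phi$. By (D1),

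$$(\eta-\alpha\phi)\,q\le\alpha\,\mathbb E[\xi Y]=\alpha\big(\mathbb EV+\theta U-\mathbb E[D\tilde Y;\tilde H<\theta]\big).\tag{D6}$$

### 3. Proof of Theorem 4

By (7), $G_j(1)=\mathbb E_jV=\mathbb EV/2$ for both classes. The first equation of (D1) becomes

$$U_j-t_jF_j(\theta)=c,\qquad c=\frac{\Delta t}{2\alpha}.\tag{D7}$$

We have $t>0$. Otherwise $c\le0$, and (D7) would make both $t_j$, and hence their average $t$, positive.

Relabel the classes as $1$ and $2$, so that the mean of $\tilde H$ in class $1$ is at most that in class $2$. The functions $f_j,F_j,G_j$ are log-concave, and the two classes differ by a translation and a constant factor. Therefore

$$F_1/G_1\le F_2/G_2,\qquad f_1/F_1\le f_2/F_2 .$$

Since $G_1(1)=G_2(1)$, it follows that $F_1(1)\le F_2(1)$ and $f_1(1)\le f_2(1)$. The ratio $f_2/f_1$ is nondecreasing, so $f_1\le f_2$ on $[1,\infty)$. Thus $\mathbb E_1\varphi(\tilde Y)\le\mathbb E_2\varphi(\tilde Y)$ for every $\varphi\ge0$.

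If $t_2<0$, then $t_1>0$ and $U_2\ge U_1$, which contradicts (D7). So $t_2\ge0$. Since also $t_1>-t_2$, we obtain $\mathbb E[D\varphi(\tilde Y)]\ge0$ for every $\varphi\ge0$. Summing (D7), and using (D6), we get

$$2c\le U,\qquad(\eta-\alpha\phi)\,q\le\alpha(\mathbb EV+\theta U).$$

By (B5), $\partial_\theta\mathcal E_\theta>2\alpha U$. So at fixed $\eta$, Eq. (D2) gives

$$\frac1{2q}\frac{dq}{d\theta}>\frac U{\mathbb EV+\theta U}.\tag{D8}$$

It remains to bound $B_j$. Log-concavity of $F_j$ gives $f_j'(y)/f_j(y)\le f_j(\theta)/F_j(\theta)$ for $y\ge\theta$. Using (D3), (D7) and the log-concavity of $G_j$,

$$B_j\le c\,\frac{f_j(\theta)}{F_j(\theta)}\le c\,\frac{f_j(1)}{F_j(1)}\le c\,\frac{F_j(1)}{G_j(1)}\le\frac{U\,F_j(\theta)}{\mathbb EV}.$$

Equation (D3) also gives $B_j\le\pi_j$. Combining these two bounds with (D5),

$$B_j(\mathbb EV+\theta U)\le\big(F_j(\theta)+\theta\pi_j\big)U\le R_jU .$$

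By (D8), each summand in (D4) is negative when $d\theta>0$ and $d\eta=0$. Hence $\kappa$ decreases strictly and $q$ increases strictly on $(1,\theta_*)$.

Appendix D 1 gives $\kappa<\kappa_0$ and $q>q_0$ in case (i) and in the limit $\theta\downarrow1$. Case (ii) follows by monotonicity. Case (iii) is the limit $\theta\uparrow\theta_*$, since $\Omega_\theta$ shrinks to $\Omega_{\theta_*}$. ∎

### 4. Proof of Theorem 5

Let $p_c$ be the only point of $\Omega_\theta$ at size $\eta_c=\eta_c(\theta)$. As $\eta\downarrow\eta_c$, the sets $\Omega_\theta$ shrink to $\{p_c\}$. As $\eta\uparrow\eta_c$, we have $\theta_*\uparrow\theta$, and $p^\star$ lies in the set $\Omega_{\theta_*}$ of the student of size $\eta_c$. These sets also shrink to $\{p_c\}$. This proves continuity.

For $\eta>\eta_c$, Eq. (D2) gives $dq/d\eta=-q/(\eta-\alpha\phi)<0$. So $d\kappa/d\eta>0$ by (D4) and (D5).

The point $p_c$ minimizes (9) and has $r>0$. Stationarity in $q$ gives $\alpha\phi=\eta_c$ there. Hence $\eta-\alpha\phi\to0$ and $d\kappa/d\eta\to+\infty$ as $\eta\downarrow\eta_c$.

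Finally, let $\alpha<1$. At $p_c$, use (B2) together with $\eta_c\le\alpha$ and $\mathbb EW^2\ge F(\theta)r^2$. This gives

$$(1-\alpha)\tilde q+\Delta t^2\le\alpha\big(1-F(\theta)\big)r^2 .$$

As $\theta\to\infty$, it forces $r\to\infty$ and $t/r\to0$. Hence $\kappa\to0$. ∎
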